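\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\xs}{\V{x}_{*}}
\newcommand{\xh}{\hat{\V{x}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Analysis of Leverage Score Sampling\\ for Nonnegative Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage score sampling replaces a tall least squares problem by a small one built from randomly chosen rows.
Hayashi, Aksoy, Ballard, and Park bounded the resulting error for Nonnegative Least Squares (NLS), and for any convex constraint, by an argument that rests on a matrix Chernoff bound.
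We give a short proof that uses no matrix exponential, no symmetrization, and no quoted result.
The spectral estimate comes from counting the letters that occur exactly once in a random word.
We also correct the sample size.
For a matrix with $k$ columns, accuracy $\epsilon$, and failure probability $\delta$, the original statement has the term $k/(\delta\epsilon)$, whereas its proof needs $4k/(\delta\epsilon)$.
We show that the statement is false with $k/(\delta\epsilon)$, and we prove it with $k/(\delta\epsilon)+30k$ and everything else unchanged.
The added term has the smallest possible order.
\end{abstract}

\section{Introduction}
We give an elementary proof of the error bound for leverage score sampling applied to Nonnegative Least Squares (NLS).
The bound is Theorem~2.1 of Hayashi, Aksoy, Ballard, and Park \cite{HABP}, where it justifies a randomized algorithm for Symmetric Nonnegative Matrix Factorization.
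Its one hard step is to show that the sample shrinks no vector in the column space by much.
In \cite{HABP} this step is delegated to a matrix Chernoff bound, and through it to a trace inequality for the matrix exponential.

That machinery is not needed.
Each sampled row defines the projection onto its orthogonal complement.
In an orthonormal basis, the mean of this projection is a multiple of the identity.
So in a product of such projections, every factor that appears only once averages to a scalar, wherever it stands.
The other factors have norm at most one.
This reduces the matrix problem to counting repetitions in a list of random integers.

This paper contains:
\begin{itemize}
  \item a counting proof of the required bound on the smallest eigenvalue,
  \item a self-contained proof of the error bound for every closed convex constraint set, with both leading constants as stated in \cite{HABP},
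  \item counterexamples showing that the sample size stated in \cite{HABP} needs an additive term of order $k$, which our statement includes.
\end{itemize}

Section~\ref{sec:prelim} states the theorem and reviews earlier work.
Section~\ref{sec:analysis} is the entire proof.
Section~\ref{sec:sharp} and Appendix~\ref{app:small} give the counterexamples, on which the proof does not depend.

\section{Preliminaries}
\label{sec:prelim}
We first define the sampling scheme and then state the theorem.
Table~\ref{tab:notation} lists the notation.
Logarithms are natural.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|l||c|l|}
\hline
Symbol & Meaning & Symbol & Meaning\\
\hline
$\M{A}$ & $m\times k$ matrix of rank $k$ & $s$ & number of samples\\
$\M{U}$ & orthonormal basis for range of $\M{A}$ & $n$ & the ratio $s/k$\\
$\V{u}_i$ & row $i$ of $\M{U}$, as a column vector & $[s]$ & $\{1,\dots,s\}$\\
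$\V{e}_i$, $\V{1}$ & coordinate vector, all-ones vector & $\|\cdot\|$ & Euclidean or spectral norm\\
$\sigma_{\min}$, $\lambda_{\min}$ & least singular value, least eigenvalue & $\preceq$ & semidefinite order\\
\hline
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\subsection{Leverage Score Sampling}
Row $i$ of $\M{A}$ has leverage score $\|\V{u}_i\|^2$, and these scores sum to $k$.
Draw $i_1,\dots,i_s\in[m]$ independently from the distribution $p_i=\|\V{u}_i\|^2/k$.
The \emph{leverage score sampling matrix} $\M{S}\in\R^{s\times m}$ has $j$th row $\V{e}_{i_j}^\T/\sqrt{sp_{i_j}}$.

\subsection{The Error Bound for Nonnegative Least Squares}
Let $\V{b}\in\R^m$, and let $\mathcal{K}\subseteq\R^k$ be nonempty, closed, and convex.
The full and sampled problems are
\begin{equation}
\label{eq:problems}
  \min_{\V{x}\in\mathcal{K}}\|\M{A}\V{x}-\V{b}\|
  \qquad\text{and}\qquad
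  \min_{\V{x}\in\mathcal{K}}\|\M{S}\M{A}\V{x}-\M{S}\V{b}\|.
\end{equation}
NLS is the case $\mathcal{K}=\{\V{x}\ge0\}$.
Write $\xs$ for the solution of the full problem and $\V{r}=\M{A}\xs-\V{b}$ for its residual.

\begin{theorem}
\label{thm:main}
Let $\M{A}\in\R^{m\times k}$ have rank $k$, let $\epsilon,\delta\in(0,1)$, and put $C=144/(1-\sqrt2)^2$.
Suppose that $\M{S}$ is a leverage score sampling matrix for $\M{A}$ with
\begin{equation}
\label{eq:size}
  s\ \ge\ k\max\Big(C\log\frac{k}{\delta},\ \frac{1}{\delta\epsilon}+30\Big).
\end{equation}
Then, with probability at least $1-\delta$, the sampled problem has a unique solution $\xh$ and
\begin{equation}
\label{eq:bound}
  \|\xh-\xs\|\ \le\ \sqrt{\epsilon}\,\frac{\|\V{r}\|}{\sigma_{\min}(\M{A})}.
\end{equation}
If the term $30$ is dropped from \eqref{eq:size}, the conclusion holds with probability at least $1-1.06\,\delta$.
\end{theorem}

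The statement in \cite{HABP} omits the term $30$ and claims probability $1-\delta$.
We do not prove that literal statement, because it is false.
By Proposition~\ref{prop:counter}, no number less than $1$ can replace $30$.
For $k\ge2$ the correction raises the sample size by less than $6\%$, and for $k=1$ the proof shows that it is unnecessary.

Theorem~\ref{thm:main} is stronger than what the argument in \cite{HABP} establishes.
That argument allows each of two events to fail with probability $\delta/2$, and its matrix multiplication lemma then requires $s\ge4k/(\delta\epsilon)$.

\subsection{Related Work}

\subsubsection{Sketched Least Squares}
The usual analysis, due to Drineas, Mahoney, Muthukrishnan, and Sarl\'os \cite{DMMS}, controls the smallest singular value of $\M{S}\M{U}$ and the error in the sampled product $\M{U}^\T\M{S}^\T\M{S}\V{r}$.
We work with the same two quantities.
Larsen and Kolda \cite{LK} give a careful treatment of the unconstrained case, using the matrix Chernoff bound.
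They obtain the term $4k/(\delta\epsilon)$ and a much smaller value of $C$.

Convex constraints are handled by comparing the optimality conditions of the two problems.
This idea appears in Daniel \cite{Daniel}, from whom \cite{HABP} takes it, and in Pilanci and Wainwright \cite{PW}.
Our inequality \eqref{eq:basic} is that comparison, and \eqref{eq:variance} is the variance computation of Drineas, Kannan, and Mahoney \cite{DKM}.
Recently Gajjar, Kumar, Makkar, Musco, and Zhou \cite{GKMMZ} obtained guarantees for sampling schemes adapted to the constraint set.
Their analysis also starts from a known subspace embedding.

\subsubsection{Proofs of Chernoff Bounds}
The standard proofs of the matrix Chernoff bound use the Golden--Thompson inequality \cite{AW} or Lieb's concavity theorem \cite{Tropp12}.
Tropp \cite{Tropp15} gives a more elementary route to related norm bounds, through symmetrization, a trace form of the AM--GM inequality, and a matrix Khintchine inequality.

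The closest antecedent of our argument is the proof of the \emph{scalar} Chernoff bound by H\k{a}z{\l}a and Holenstein \cite[Sections~2--3]{HH}, which builds on \cite{IK,JOR}.
They write a power of a sum as an average over random index sequences and reveal the indices one at a time.
Lemma~\ref{lem:count} carries this scheme over to matrices.
The projections to which we apply it are those of the randomized Kaczmarz method \cite{SV}.
The inequality in the lemma is known, with $2$ in place of $6$ \cite{Tropp12}, but we have not seen this proof of it.

\section{Analysis of Leverage Score Sampling}
\label{sec:analysis}
Section~\ref{sec:count} proves the eigenvalue bound.
Section~\ref{sec:ls} deduces the theorem with $2/(\delta\epsilon)$ in place of $1/(\delta\epsilon)+30$, which already improves on the argument in \cite{HABP}.
Section~\ref{sec:const} removes the factor $2$.

\subsection{The Smallest Eigenvalue by Counting}
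\label{sec:count}

\begin{lemma}
\label{lem:count}
Let $\M{Y}_1,\dots,\M{Y}_s$ be independent random symmetric $k\times k$ matrices with $\M{0}\preceq\M{Y}_j\preceq k\M{I}$ and $\E\M{Y}_j=\M{I}$, where $k\ge2$.
Let $\M{G}$ be their average.
For every $\eta\in(0,1)$,
\[
  \Pr\big[\lambda_{\min}(\M{G})\le1-\eta\big]\ \le\ k\,e^{-\eta^2s/(6k)}.
\]
\end{lemma}

\begin{proof}
Put $\M{P}_j=\M{I}-\M{Y}_j/k$ and $q=1-1/k$, so that $\M{0}\preceq\M{P}_j\preceq\M{I}$ and $\E\M{P}_j=q\M{I}$.
The average of the $\M{P}_j$ is $\M{P}=\M{I}-\M{G}/k$.
Let $t=\lceil\eta s/3\rceil$.
Then $\M{P}^t$ is the average of the products $\M{P}_{j_1}\cdots\M{P}_{j_t}$ over all words $(j_1,\dots,j_t)\in[s]^t$.

Fix a word, and let $N$ be the number of letters that occur in it exactly once.
Taking the expectation over the corresponding $N$ matrices replaces each of them by $q\M{I}$.
The product of the remaining factors has norm at most $1$, and so has trace at most $k$.
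Hence
\[
  \E\tr\M{P}^t\ \le\ k\,\E q^{N},
\]
where the expectation on the right is over a uniformly random word.

Reveal this word one letter at a time.
A new letter raises $N$ by one, and a repeated letter lowers it by at most one.
After $\ell$ letters, the next is a repeat with probability at most $\ell/s$.
So this step multiplies $q^N$, in conditional expectation, by at most
\[
  q+\frac{\ell}{s}\Big(\frac1q-q\Big)
  \ =\ q+\frac{\ell}{s}\Big(\frac1{k-1}+\frac1k\Big)
  \ \le\ q+\frac{3\ell}{sk}.
\]

If $\lambda_{\min}(\M{G})\le1-\eta$, then $\tr\M{P}^t\ge(q+\eta/k)^t$, because $\M{P}\succeq\M{0}$.
By Markov's inequality, this has probability at most
\[
  k\prod_{\ell=0}^{t-1}\frac{q+3\ell/(sk)}{q+\eta/k}
  \ \le\ k\exp\Big(-\frac1k\sum_{\ell=0}^{t-1}\Big(\eta-\frac{3\ell}{s}\Big)\Big)
  \ \le\ k\,e^{-t\eta/(2k)}
  \ \le\ k\,e^{-\eta^2s/(6k)}.
\]
Here we used $q+\eta/k\le1$ and $3(t-1)/s<\eta$.
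\end{proof}

\subsection{Application to Convex Least Squares}
\label{sec:ls}
Write $n=s/k$, and assume throughout this subsection and the next that $n\ge C\log(k/\delta)$.
To the $j$th draw attach
\[
  \M{Y}_j=\frac{\V{u}_{i_j}\V{u}_{i_j}^\T}{p_{i_j}},
  \qquad
  \V{g}_j=\M{U}^\T\V{r}-\frac{r_{i_j}\V{u}_{i_j}}{p_{i_j}}.
\]
Their averages are $\M{G}=\M{U}^\T\M{S}^\T\M{S}\M{U}$ and $\V{g}=\M{U}^\T\V{r}-\M{U}^\T\M{S}^\T\M{S}\V{r}$.
Since $\|\V{u}_i\|^2=kp_i$, each $\M{Y}_j$ is $k$ times an orthogonal projection.
Rows with $p_i=0$ have $\V{u}_i=\V{0}$, so $\E\M{Y}_j=\M{I}$ and $\E\V{g}_j=\V{0}$.
Moreover,
\begin{equation}
\label{eq:variance}
  \nu:=\E\|\V{g}_1\|^2\le\sum_{p_i>0}\frac{r_i^2\|\V{u}_i\|^2}{p_i}\le k\|\V{r}\|^2,
  \qquad
  \E\|\V{g}\|^2=\frac{\nu}{s}\le\frac{\|\V{r}\|^2}{n}.
\end{equation}

Let $\mathcal{E}$ be the event $\M{G}\succeq\frac34\M{I}$.
On $\mathcal{E}$ the matrix $\M{S}\M{A}$ has rank $k$, so the sampled problem has a unique solution $\xh$.
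Define $\V{z}$ by $\M{U}\V{z}=\M{A}(\xh-\xs)$.
Then $\|\V{z}\|\ge\sigma_{\min}(\M{A})\|\xh-\xs\|$, so \eqref{eq:bound} follows from $\|\V{z}\|^2\le\epsilon\|\V{r}\|^2$.
We say that the sample \emph{fails} unless $\mathcal{E}$ and this last inequality both hold.

The segment from $\xs$ to $\xh$ lies in $\mathcal{K}$.
Differentiating each squared objective in \eqref{eq:problems} along this segment, at its own minimizer, gives
\[
  \V{z}^\T\M{U}^\T\V{r}\ \ge\ 0\ \ge\ \V{z}^\T\M{U}^\T\M{S}^\T\M{S}(\M{U}\V{z}+\V{r}).
\]
Therefore
\begin{equation}
\label{eq:basic}
  \V{z}^\T\M{G}\V{z}\ \le\ \V{z}^\T\V{g}.
\end{equation}
If $\V{r}=\V{0}$, then $\V{g}=\V{0}$ and $\V{z}=\V{0}$, so the uses of Markov's inequality below are not needed.

If $k=1$, then $\M{G}=1$ and $\|\V{z}\|\le\|\V{g}\|$.
By \eqref{eq:variance} and Markov's inequality, the sample fails with probability at most $1/(n\epsilon)$.
This proves Theorem~\ref{thm:main} for $k=1$, even without the term $30$.

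From now on let $k\ge2$.
Since $C>839$, we have $n\ge C\log2>550$.
Lemma~\ref{lem:count} with $\eta=1/4$, together with $k\le\delta e^{n/C}$, gives
\begin{equation}
\label{eq:bad}
  \Pr[\mathcal{E}^c]\ \le\ ke^{-n/96}\ \le\ \delta e^{-n/110}\ \le\ \frac{4\delta}{n}.
\end{equation}
The last step holds because $ne^{-n/110}\le550e^{-5}<4$ for $n\ge550$.

On $\mathcal{E}$, inequality \eqref{eq:basic} gives $\|\V{z}\|\le\frac43\|\V{g}\|$.
By \eqref{eq:variance}, \eqref{eq:bad}, and Markov's inequality, the sample fails with probability at most $16/(9n\epsilon)+4\delta/n$.
This is less than $\delta$ as soon as $n\ge2/(\delta\epsilon)$.

\subsection{The Leading Constant}
\label{sec:const}
To avoid losing the factor $16/9$, we apply Markov's inequality to a closer upper bound for $\|\V{z}\|^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to treat $k\ge2$.
Put $\M{X}_j=\M{I}-\M{Y}_j$ and $\M{X}=\M{I}-\M{G}$.
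On $\mathcal{E}$ we have $\M{X}\preceq\frac14\M{I}$, and \eqref{eq:basic} reads $\|\V{z}\|^2\le\V{z}^\T\V{g}+\V{z}^\T\M{X}\V{z}$.
Double this inequality, subtract $\|\V{z}\|^2$, and substitute $\V{z}=\V{g}+\V{w}$ on the right:
\begin{align*}
  \|\V{z}\|^2
  &\le\|\V{g}\|^2+2\V{g}^\T\M{X}\V{g}+4\V{w}^\T\M{X}\V{g}+2\V{w}^\T\M{X}\V{w}-\|\V{w}\|^2\\
  &\le\|\V{g}\|^2+2\V{g}^\T\M{X}\V{g}+8\|\M{X}\V{g}\|^2\ =:\ \Phi.
\end{align*}
The second line uses $2\V{w}^\T\M{X}\V{w}\le\frac12\|\V{w}\|^2$ and $4\V{w}^\T\M{X}\V{g}\le\frac12\|\V{w}\|^2+8\|\M{X}\V{g}\|^2$.
Note that $\Phi=\|\V{g}+\M{X}\V{g}\|^2+7\|\M{X}\V{g}\|^2$ is nonnegative for every sample.

To bound $\E\Phi$, expand the averages $\M{X}$ and $\V{g}$.
The pairs $(\M{X}_j,\V{g}_j)$ are independent and centered, so a term has mean zero if some index occurs in it exactly once.
Since $\M{X}_1\preceq\M{I}$, this gives $\E\,\V{g}^\T\M{X}\V{g}=s^{-2}\,\E\,\V{g}_1^\T\M{X}_1\V{g}_1\le\nu/s^2$.
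With $\V{h}=\E\M{X}_1\V{g}_1$, it also gives
\[
  s^4\,\E\|\M{X}\V{g}\|^2
  =s\,\E\|\M{X}_1\V{g}_1\|^2
  +s(s-1)\Big(\E\|\M{X}_1\V{g}_2\|^2+\E\langle\M{X}_1\V{g}_2,\M{X}_2\V{g}_1\rangle+\|\V{h}\|^2\Big).
\]
Here $\E\|\M{X}_1\V{g}_1\|^2\le k^2\nu$, because $\|\M{X}_1\|\le k$.
From $\M{Y}_1^2=k\M{Y}_1$ we get $\E\M{X}_1^2=(k-1)\M{I}$, and so each of the three terms in parentheses is at most $k\nu$.
For the first this follows from independence, and for the second from the first and Cauchy--Schwarz.
For the third, $\|\V{h}\|^2=\E\langle\M{X}_1\V{h},\V{g}_1\rangle\le\sqrt{k\nu}\,\|\V{h}\|$.
Since $2/s\le1/n$ and $n\ge8$, we obtain
\[
  \E\Phi\ \le\ \frac{\nu}{s}\Big(1+\frac2s+\frac{8}{n^2}+\frac{24}{n}\Big)
  \ \le\ \frac{\|\V{r}\|^2}{n}\Big(1+\frac{26}{n}\Big).
\]

By Markov's inequality and \eqref{eq:bad}, the sample fails with probability at most
\begin{equation}
\label{eq:final}
  \frac{1}{n\epsilon}\Big(1+\frac{26}{n}\Big)+\frac{4\delta}{n}.
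\end{equation}
Under \eqref{eq:size} we have $1/(n\epsilon)\le\delta(1-30/n)$, so \eqref{eq:final} is at most $\delta$.
Without the term $30$ we have $1/(n\epsilon)\le\delta$, so \eqref{eq:final} is at most $\delta(1+30/n)<1.06\,\delta$.
\end{proof}

\paragraph{Discussion}
The Laplace transform method needs a trace inequality because the exponential of a sum of matrices does not factor.
A power of an average, in contrast, is exactly an average of products.
In Lemma~\ref{lem:count} the factors of these products are never reordered, so it does not matter that they fail to commute.
The factors are also left uncentered, which is why it is enough to bound the repeated ones by their norms.
The price is a factor of $3$ in the exponent, which the constant $C$ absorbs.

\section{Necessity of the Additive Term}
\label{sec:sharp}
We now show that the sample size stated in \cite{HABP} is slightly too small.
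The cause is that the reciprocal of a binomial count tends to exceed the reciprocal of its mean.
This effect is known as inversion bias, and binomial counts are used to exhibit it in \cite{DLDM,NLLM}.

The counterexamples use one standard consequence of the Efron--Stein inequality \cite[Theorem~3.1]{BLM}.
If $F$ is a function of $s$ independent variables, and changing any one of them changes $F$ by at most $d$, then
\begin{equation}
\label{eq:es}
  \Var F\ \le\ sd^2/2.
\end{equation}

\begin{proposition}
\label{prop:counter}
Let $0\le c<1$.
If $30$ is replaced by $c$ in \eqref{eq:size}, then there is an NLS problem with $m>k$ that meets the hypotheses of Theorem~\ref{thm:main} and for which \eqref{eq:bound} holds with probability less than $1-\delta$.
\end{proposition}

\begin{proof}
Fix $c'\in(c,1)$.
For a large integer $n$, take
\[
  k=n^7,\quad s=kn,\quad \epsilon=\frac1{n-c'},\quad \delta=\frac{n-c'}{n-c},\quad
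  \M{A}=\begin{bmatrix}\M{I}_k\\ \M{I}_k\end{bmatrix},\quad
  \V{b}=\begin{bmatrix}2\cdot\V{1}\\ \V{0}\end{bmatrix}.
\]
Then $1/(\delta\epsilon)+c=n$ and $C\log(k/\delta)=O(\log n)$, so the modified hypothesis holds.
Also $\xs=\V{1}$, $\|\V{r}\|^2=2k$, and $\sigma_{\min}(\M{A})^2=2$.
Thus \eqref{eq:bound} says that $\|\xh-\V{1}\|^2\le\epsilon k$.

The rows are sampled uniformly.
Let $N_i$ count the draws of rows $i$ and $k+i$, so that $N_i$ is binomial with parameters $s$ and $1/k$.
If $N_i\ge1$, then $\hat x_i$ is the mean of the corresponding sampled entries of $\V{b}$.
In that case, given $N_i$, the error $\hat x_i-1$ is a mean of $N_i$ independent uniform signs.
Put
\[
  F=\frac1k\sum_{i:\,N_i\ge1}(\hat x_i-1)^2 .
\]
Then \eqref{eq:bound} implies $F\le\epsilon$, and $\E F=\E[N_1^{-1};\,N_1\ge1]$.

Let $u=N_1/n-1$.
Then $\E u=0$, $\E u^2=(1-1/k)/n$, and $\E u^3\le n^{-2}$.
When $N_1\ge1$ we have $n/N_1=(1+u)^{-1}\ge1-u+u^2-u^3$.
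When $N_1=0$, which has probability at most $e^{-n}$, this polynomial equals $4$.
Therefore
\[
  \E F\ \ge\ \frac1n+\frac1{n^2}-O(n^{-3}),
  \qquad\text{whereas}\qquad
  \epsilon=\frac1n+\frac{c'}{n^2}+O(n^{-3}).
\]
Changing one draw changes $F$ by at most $2/k$, so $\Var F\le2n^{-6}$ by \eqref{eq:es}.
Chebyshev's inequality gives $\Pr[F\le\epsilon]=O(n^{-2})$.
For large $n$ this is less than $1-\delta=(c'-c)/(n-c)$.
\end{proof}

\paragraph{Discussion}
In this example $\epsilon$ is small and $\delta$ is close to $1$.
Appendix~\ref{app:small} shows that the statement in \cite{HABP} also fails for arbitrarily small $\delta$, with $\epsilon=9/10$.
We have not determined the exact set of pairs $(\delta,\epsilon)$ for which the additive term can be dropped.

\section{Conclusion}
The error bound for leverage score sampling under a convex constraint follows from first-order optimality, second moments, and a count of repeated letters.
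The count takes the place of matrix concentration theory.
The resulting proof attains both leading constants stated in \cite{HABP}, after an unavoidable additive correction.
The best constant in that correction lies between $1$ and $30$.

\appendix
\section{A Counterexample with Small Failure Probability}
\label{app:small}
For a large integer $n$, let $k=n^{11}$, $s=kn$, $\epsilon=9/10$, and $\delta=1/(n\epsilon)$.
These satisfy \eqref{eq:size} without the term $30$.
We construct an NLS problem for which \eqref{eq:bound} is violated with probability greater than $\delta$.

Let $\V{v}=\V{1}/\sqrt k$, define $\alpha>0$ by $2\alpha^2=(1+\epsilon/n)/(\epsilon n^2)$, and put
\[
  \M{A}=\begin{bmatrix}\M{I}_k\\ \alpha\V{v}^\T\\ \alpha\V{v}^\T\end{bmatrix},
  \qquad
  \V{x}_0=\frac{\sqrt k}{\alpha}\V{1},
  \qquad
  \V{b}=\M{A}\V{x}_0+\V{e}_{k+1}-\V{e}_{k+2}.
\]
Then $\xs=\V{x}_0$, $\|\V{r}\|^2=2$, and $\sigma_{\min}(\M{A})=1$.
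Thus \eqref{eq:bound} says that $\|\xh-\V{x}_0\|^2\le2\epsilon$.
The last two rows each have leverage score $\tau=\alpha^2/(1+2\alpha^2)$, and the others each have score $1-2\tau/k$.
Put $p=\tau/k$ and $\mu=2sp=\delta(1+\epsilon/n+O(n^{-2}))$.

Let $\mathcal{B}$ be the event that one of the last two rows is drawn $j\in\{1,2\}$ times and the other is never drawn.
Then
\begin{align}
  \Pr[\mathcal{B}]
  &=2sp(1-2p)^{s-1}+s(s-1)p^2(1-2p)^{s-2}\notag\\
  &=\mu-\tfrac34\mu^2+O(n^{-3})
  =\delta\Big(1+\frac1{15n}+O(n^{-2})\Big).\label{eq:prB}
\end{align}

Condition on $\mathcal{B}$ and on the draws that hit the last two rows.
The other $s-j$ draws are independent and uniform on $[k]$.
Let $N_i$ count the draws of row $i$, and put
\[
  F=\frac1k\sum_{i\in[k]}\max(N_i,1)^{-2},\qquad u=\frac{N_1}{n}-1.
\]
For $n\ge4$ we have $n^2\max(N_1,1)^{-2}\ge1-2u+3u^2-4u^3$.
The first three binomial moments then give $\E F\ge n^{-2}+3n^{-3}-O(n^{-4})$.
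By \eqref{eq:es}, $\Var F\le2n^{-10}$.
Also, some $N_i$ vanishes with probability at most $ke^{1-n}$.
So with conditional probability $1-O(n^{-2})$, every $N_i$ is positive and $F\ge\E F-n^{-4}$.
In that case
\begin{equation}
\label{eq:Fbound}
  F^{-1/2}\ \le\ n-\tfrac32+O(n^{-1}).
\end{equation}

Let $\M{D}=\operatorname{diag}(N_1,\dots,N_k)$ and $\beta=j(1-2\tau/k)(1+2\alpha^2)\ge1$.
In the variable $\V{y}=\V{x}-\V{x}_0$, the squared sampled objective is a positive multiple of $\V{y}^\T\M{D}\V{y}+\beta(\V{v}^\T\V{y}\mp1/\alpha)^2$.
Its unconstrained minimizer is
\[
  \V{y}=\pm\frac{\M{D}^{-1}\V{v}}{\alpha\,(1/\beta+\V{v}^\T\M{D}^{-1}\V{v})}.
\]
Each entry of $\V{y}$ is at most $\sqrt k/\alpha$ in absolute value, so $\V{x}_0+\V{y}$ is nonnegative and equals $\xh$.
Since $\V{v}^\T\M{D}^{-1}\V{v}\le\|\M{D}^{-1}\V{v}\|=\sqrt F$, inequality \eqref{eq:Fbound} gives
\[
  \|\V{y}\|^{-2}\ \le\ \alpha^2(1+F^{-1/2})^2
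  \ \le\ \frac1{2\epsilon}\Big(1-\frac1{10n}+O(n^{-2})\Big)\ <\ \frac1{2\epsilon}.
\]
Hence \eqref{eq:bound} is violated with probability at least $\Pr[\mathcal{B}]\,(1-O(n^{-2}))$.
By \eqref{eq:prB}, this exceeds $\delta$ for large $n$.

\end{document}
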